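# The Kesten–Stigum threshold is the exact limit of distribution-free community detection under limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bipartite Distribution-Free model of Qing and Wang (2021) allows edge weights to have any distribution with a block-structured mean. It still requires all weights to be mutually independent. Here we require only a variance bound and the independence of any $k$ weights. Let $n$ be the size of the smaller side of the network and $\lambda$ the Kesten–Stigum signal-to-noise ratio. For any fixed numbers of row and column communities with equal expected degrees, and for $k$ between $\omega(\log n)$ and a small power of $n$, we prove that weak recovery is possible if and only if $\lambda>1$. The impossibility holds for every estimator, whatever its running time, and rests on no conjecture. Thus the conjectured computational threshold of the independent model is the exact statistical threshold under limited independence. The proof constructs one random network that satisfies the model exactly for each of polynomially many independent labellings. We also treat the degree-corrected model.

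**Keywords:** community detection, weighted bipartite network, distribution-free model, $k$-wise independence, Kesten–Stigum threshold.

## 1. Introduction

Many networks record weighted relations between two kinds of nodes. For binary relations, the standard model is the Stochastic co-Blockmodel (ScBM) of Rohe et al. (2016). Its recovery theory has been developed by Zhou and Amini (2020), Braun and Tyagi (2022) and Qing (2026), among others. Qing and Wang (2021) replaced its Bernoulli assumption by a block structure on the mean alone. This gives the Bipartite Distribution-Free model (BiDFM) and its degree-corrected version (BiDCDFM). They showed that a spectral method, BiSC, is consistent when the singular values of the mean dominate the noise.

The sharp form of this comparison is the Kesten–Stigum (KS) threshold, predicted for block models by Decelle et al. (2011). For two symmetric communities it is the limit of all estimators (Massoulié, 2014; Mossel et al., 2015, 2018; Florescu and Perkins, 2016). With many communities it is not, because exhaustive search succeeds far below it (Banks et al., 2016; Abbe and Sandon, 2018). In general it is therefore regarded as a computational barrier. The rigorous evidence for this view concerns restricted estimators, such as low-degree polynomials (Hopkins and Steurer, 2017; Sohn and Wein, 2025), or assumes a low-degree conjecture (Ding et al., 2025; Li, 2026). Little is known about what such bounds imply for other procedures (Hsieh et al., 2026).

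The distribution-free viewpoint suggests a different question. BiDFM frees the law of each weight, but it keeps a strong assumption on their joint law. Spectral arguments use only a small part of that assumption, since a trace bound involves $O(\log n)$ entries at a time. Can any method go below the KS threshold without assuming much more? We prove that none can. Our contributions are as follows.

(1) Model. We introduce versions of BiDFM and BiDCDFM in which any $k$ entries are independent given the labels.

(2) Algorithm. Above the KS threshold, a polynomial-time algorithm achieves weak recovery with $k=O(\log n)$ and only two moments.

(3) Theoretical property. Our main result is the converse. At or below the KS threshold, no estimator achieves weak recovery, even when $k$ is a power of $n$. The hard networks can be signed or binary, and any $k$ of their entries have exactly the joint law of the usual independent model.

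(4) Comparison of methods. With $K$ planted communities, BiSC is order-optimal under limited independence. Under full independence, least squares needs a squared signal that is smaller by a factor of order $K/\log K$.

The algorithm adapts the self-avoiding walk estimators of Hopkins and Steurer (2017) and Ding et al. (2020); the new ideas are in the converse. The closest earlier work on our dependence assumption is Alon and Nussboim (2008), who study $k$-wise independent random graphs and bound their spectra by traces. Hiding structure in a random-looking graph is known as quiet planting. Bandeira et al. (2021) give plantings with bounded low-degree likelihood ratio, whereas we need exact equality of marginals. Alon et al. (2003) and O'Donnell and Zhao (2018) make almost $k$-wise independent laws exactly so. They need a total bias that is exponentially small in $k$, and short cycles prevent this at the KS scale. Moitra et al. (2016) enlarge the block model in another way, by a monotone adversary, which moves the two-community threshold above KS.

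We use the following notation. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $X'$ is the transpose of $X$, and $\mathbf 1$ is a vector of ones. A *graph* $H$ is a set of row–column pairs, with $|H|$ edges and set of endpoints $V(H)$. For a matrix $X$ we write $X^H=\prod_{e\in H}X(e)$.

## 2. Bipartite Distribution-Free model with limited independence

This section defines the model, gives the algorithm, and determines the threshold.

### 2.1. Model

There are $n_r$ row nodes and $n_c$ column nodes, with $2\le n_r\le n_c$. Put $n=n_r$ and $N=n_rn_c$. Each row node $i$ has a label $g_i$ drawn from a distribution $\pi_r$ on $\{1,\dots,K_r\}$. Each column node $j$ has a label $g_j$ drawn from $\pi_c$ on $\{1,\dots,K_c\}$. All labels are independent. Let $Z_r,Z_c$ be the membership matrices, and call $Z=(Z_r,Z_c)$ a *labelling*. Let $P\in\mathbb R^{K_r\times K_c}$ and $\rho,\sigma>0$. No rank condition is placed on $P$.

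**Definition 1.** For $k\ge2$, the class $\mathrm{BiDFM}_k$ consists of all conditional laws of $A\in\mathbb R^{n_r\times n_c}$ given $Z$ under which any $k$ entries are independent and
$$
\mathbb E[A\mid Z]=\Omega:=\rho Z_rPZ_c',\qquad \mathrm{Var}(A(i,j)\mid Z)\le\sigma^2 .
$$

The case $k=N$ is BiDFM, where $\sigma^2=\gamma\rho$ in the notation of Qing and Wang. As usual for the KS threshold, we assume that expected degrees do not reveal labels.

**Assumption 1.** $P$ is not constant, and there is a number $p$ with $P\pi_c=p\mathbf 1$ and $P'\pi_r=p\mathbf 1$.

Let $\Pi_r=\mathrm{diag}(\pi_r)$ and $\Pi_c=\mathrm{diag}(\pi_c)$. The KS ratio is
$$
\lambda=\frac{\rho\, s\,(n_rn_c)^{1/4}}{\sigma},\qquad\text{where } s=\big\|\Pi_r^{1/2}(P-p\mathbf 1\mathbf 1')\Pi_c^{1/2}\big\| .
$$
Let $\kappa\ge2$ be the reciprocal of the smallest entry of $\pi_r$ and $\pi_c$.

We measure an estimated membership matrix $\hat Z_r$ by its *overlap*
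$$
\mathrm{Ov}(\hat Z_r,Z_r)=\frac1n\sum_{y,y'=1}^{K_r}\Big|\big(\hat Z_r'(Z_r-\mathbf 1\pi_r')\big)(y,y')\Big| .
$$
This is the distance between the confusion matrix and that of a blind guess. After any relabelling, the fraction of correctly classified row nodes is at most $\max_y\pi_r(y)+\mathrm{Ov}$. *Weak recovery is possible* if some estimator has $\mathbb E\,\mathrm{Ov}\ge\delta$, for a fixed $\delta>0$, all large $n$ and every law in the class. Estimators may be randomized and may use all model parameters.

### 2.2. Algorithm

The algorithm compares each row node with row node 1 by summing products of weights along self-avoiding paths. The sums are evaluated by colour coding (Alon et al., 1995).

**Algorithm 1 (BiSAW).**

*Input:* $A$, the model parameters, an integer $\ell\ge1$ and a level $b\ge1$. *Output:* $\hat Z_r$.

1. Set $\tilde A=N^{-1/4}(A-\rho p\mathbf 1\mathbf 1')/\sigma$.
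2. Set $p_0=(2\ell+1)!/(2\ell+1)^{2\ell+1}$. Draw $J=\lceil1/p_0\rceil$ independent uniform colourings of the nodes with $2\ell+1$ colours. For a path $\Gamma$, let $c_\Gamma$ be the number of colourings that give its nodes distinct colours, divided by $Jp_0$.
3. Set $T_1=0$. For each other row node $i$, set $T_i=n\lambda^{-2\ell}\sum_\Gamma c_\Gamma\tilde A^\Gamma$, summing over self-avoiding paths with $2\ell$ edges from $1$ to $i$.
4. Let $\bar T_i$ be $T_i$ clipped to $[-b,b]$. Put $i$ in cluster 1 with probability $(1+\bar T_i/b)/2$, and in cluster 2 otherwise.

Dynamic programming over sets of colours computes Step 3 in $O((2e)^{2\ell}N)$ arithmetic operations.

### 2.3. The threshold under $\mathrm{BiDFM}_k$

Assumption 1 is in force from now on.

**Theorem 1.** Fix $\lambda_0>1$ and an upper bound on $\kappa$, and let $\ell=\lceil\log n/(4\log\lambda_0)\rceil$. There are constants $b,\delta,n_0>0$ such that, if $n\ge n_0$, $\lambda\ge\lambda_0$ and $k\ge4\ell$, then BiSAW has $\mathbb E\,\mathrm{Ov}\ge\delta$ under every law in $\mathrm{BiDFM}_k$.

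Our main result says that below the threshold one network can have many equally valid labellings.

**Theorem 2.** There is an absolute constant $c\in(0,1/12]$ with the following property. Let $M\ge2$ be an integer, let $0<a\le1$, and put $d=\min(n,a^2\sqrt N)$. Suppose that
$$
kM\kappa\,\max(1,\lambda)^k\log N\le d^{\,c}. \tag{1}
$$
Then there is a joint law of a matrix $A$ and labellings $Z^{(1)},\dots,Z^{(M)}$ such that:

(a) The labellings are independent copies of $Z$, and permuting them leaves the joint law unchanged.

(b) Every entry of $A$ equals $\rho p-a\sigma$ or $\rho p+\sigma/a$. Given any one labelling $Z^{(t)}$, the entries are $k$-wise independent with mean matrix $\rho Z_r^{(t)}P(Z_c^{(t)})'$.

(c) Every estimator satisfies $\mathbb E\,\mathrm{Ov}(\hat Z_r(A),Z_r^{(1)})\le2K_r/\sqrt M$. The same holds for columns, with $K_c$ in place of $K_r$.

When $a=1$, the law of $A$ given $Z^{(1)}$ belongs to $\mathrm{BiDFM}_k$.

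The construction adds the signals of all $M$ labellings to an independent noise matrix $X$. Up to order $k$, the moments of $X$ are those obtained by formally planting a *negative* number, $-(M-1)$, of signals. From the viewpoint of any one labelling, the other $M-1$ signals then cancel exactly. The difficulty is to show that these formal moments belong to a probability distribution. We do so by taking the square root of the formal likelihood ratio as a power series, truncating it, and squaring it again.

The two theorems determine the threshold.

**Theorem 3.** Let $n\to\infty$ with $\lambda$ fixed, $\kappa$ bounded and $\log n_c=n^{o(1)}$.

(i) If $\lambda\le1$, weak recovery over $\mathrm{BiDFM}_k$ is impossible for $k\le n^{c/2}$.

(ii) If $\lambda>1$, it is impossible for $k\le\frac c2\frac{\log n}{\log\lambda}$, and possible in polynomial time for $k\ge\frac{\log n}{\log\lambda}+4$.

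In particular, for $\log n\ll k\le n^{c/2}$, weak recovery is possible if and only if $\lambda>1$.

*Proof.* Apply Theorem 2 with $a=1$, so that $d=n$, and with $M=\lfloor n^{c/4}\rfloor$. Apply Theorem 1 with $\lambda_0=\lambda$. ∎

Theorem 2 also has consequences for the fully independent model.

**Corollary 1.** Assume (1). Given $Z$, let the entries of $A$ be mutually independent, with mean $\Omega$ and the two values in Theorem 2(b).

(i) For every polynomial $f$ of degree at most $k/2$ and every function $\chi$ with $\mathbb E\chi(Z)=0$,
$$
\big(\mathbb E[f(A)\chi(Z)]\big)^2\le M^{-1}\,\mathbb Ef(A)^2\;\mathbb E\chi(Z)^2 .
$$

(ii) Suppose that an estimator satisfies $\mathrm{Ov}(\hat Z_r(A),Z_r)\ge f_Z(A)$ pointwise, where each $f_Z$ is a polynomial of degree at most $k$. Then $\mathbb Ef_Z(A)\le2K_r/\sqrt M$.

*Proof.* Given $Z=Z^{(1)}$, a polynomial of degree at most $k$ has the same expectation under this law and under the law of Theorem 2. So (ii) follows from Theorem 2(c). For (i), Theorem 2(a) lets us replace $\chi(Z^{(1)})$ by $M^{-1}\sum_t\chi(Z^{(t)})$. Now apply the Cauchy–Schwarz inequality. ∎

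Part (i) is a bipartite counterpart of the low-degree bounds of Sohn and Wein (2025). It covers all functions of the labels and includes $\lambda=1$, although it does not reach the bounded-degree graphs that they treat. Part (ii) allows an arbitrary estimator and restricts only the way its success is certified, by sandwiching polynomials in the sense of Bazzi (2009).

**Example 1 (Bernoulli distribution).** Let $0<\rho p\le1/2$, $\sigma^2=\rho p(1-\rho p)$ and $a^2=\rho p/(1-\rho p)$. The two values are $0$ and $1$, and any $k$ edges have exactly their ScBM law. Up to a factor of 2, $a^2\sqrt N$ is the geometric mean of the expected row and column degrees. Suppose that $\lambda$ and $\kappa$ are fixed, $n_c\le n^{O(1)}$ and $d\ge(\log n)^{5/c}$. All variances are then $(1+o(1))\sigma^2$. Hence the threshold for $k$-wise independent ScBM is $\lambda=1$ whenever $\log n\ll k\le d^{c/2}$.

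**Example 2 (signed network).** Changing the sign of $A$ if necessary, let $-1<\rho p\le0$. Take $\sigma^2=1-(\rho p)^2$ and $a^2=(1+\rho p)/(1-\rho p)$. The two values are $\pm1$, and any $k$ entries have the law of the signed network of Qing and Wang.

## 3. Bipartite Degree-Corrected Distribution-Free model with limited independence

We now allow degrees to vary within communities.

### 3.1. Model and algorithm

Let $\theta_r,\theta_c$ be positive vectors of degree parameters, with diagonal matrices $\Theta_r,\Theta_c$. We use the variance scale $\gamma_*$ of Qing and Wang.

**Definition 2.** The class $\mathrm{BiDCDFM}_k$ consists of all conditional laws of $A$ given $Z$ under which any $k$ entries are independent and
$$
\mathbb E[A\mid Z]=\Theta_rZ_rPZ_c'\Theta_c,\qquad \mathrm{Var}(A(i,j)\mid Z)\le\gamma_*\theta_r(i)\theta_c(j).
$$

For this model put
$$
\lambda=s\big(\|\theta_r\|\,\|\theta_c\|/\gamma_*\big)^{1/2}. \tag{2}
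$$
Enlarge $\kappa$ so that it also bounds $\theta_{r,\max}/\theta_{r,\min}$ and $\theta_{c,\max}/\theta_{c,\min}$. Define node weights $w_i=\theta_r(i)^2/\|\theta_r\|^2$ and $w_j=\theta_c(j)^2/\|\theta_c\|^2$, and set
$$
u(i,j)=(w_iw_j)^{1/4},\qquad \bar A(i,j)=\frac{A(i,j)-p\,\theta_r(i)\theta_c(j)}{\sqrt{\gamma_*\theta_r(i)\theta_c(j)}} .
$$
In BiSAW, use $\tilde A(e)=u(e)\bar A(e)$, and replace the factor $n$ in Step 3 by $(w_1w_i)^{-1/2}$. Taking all degree parameters equal to $\sqrt\rho$ and $\gamma_*=\sigma^2/\rho$ recovers Section 2.

### 3.2. The threshold under $\mathrm{BiDCDFM}_k$

**Theorem 4.** With $\lambda$ as in (2), Theorems 1–3 hold for $\mathrm{BiDCDFM}_k$. In Theorem 2(b), the entries of $\bar A$ equal $-a$ or $1/a$, and the mean of $A$ is that of Definition 2.

So the degree parameters enter the threshold only through their Euclidean norms.

## 4. Comparison with spectral clustering and exhaustive search

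Consider signed networks with $n_r=n_c=n$, $K_r=K_c=K$, uniform labels, $P=I_K$ and $\rho\le1$. Here $p=s=1/K$, so the KS threshold is at $\rho^2n\approx K^2$. Recall that BiSC applies $K$-means to the rows of the matrix of leading $K$ singular vectors of $A$. The least squares estimator minimizes $\|A-\rho\hat Z_r\hat Z_c'\|_F$ over all labellings.

**Theorem 5.** Let $n\to\infty$ and $2\le K\le n^{c/10}$.

(i) If $k\le n^{c/2}$ and $\rho^2n\le K^2$, there is a $k$-wise independent signed network on which every estimator has $\mathbb E\,\mathrm{Ov}\to0$.

(ii) If $k\ge\log n$, then on every $k$-wise independent signed network BiSC misclassifies a fraction $O(K^2/(\rho^2n))$ of the row nodes, with probability $1-o(1)$.

(iii) If $k\ge4n\log K$, the same holds for least squares with the fraction $O(K\log K/(\rho^2n))$.

By (i) and (ii), BiSC reaches any fixed accuracy within a constant factor of the signal below which every method fails. By (iii), this is no longer true once $k$ is of order $n\log K$. Some upper bound on $k$ is therefore necessary in Theorem 3(i), even for fixed large $K$.

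## 5. Discussion

We have shown that the KS threshold is the exact statistical limit of distribution-free community detection when $\log n\ll k\le n^{c/2}$. In this range there is no gap between the statistical and computational thresholds for weak recovery. Any guarantee below the KS threshold must rely on the joint law of more than $n^{c/2}$ weights at once. This does not prove computational hardness in the independent model.

Several questions remain open. Our constant $c$ is small and has not been optimized. We expect Theorem 3(i) to hold for $\lambda<1$ and all $k\le n^{1-\varepsilon}$, which would nearly match Theorem 5(iii). The two bounds in Theorem 3(ii) differ by a constant factor. Example 1 does not cover bounded degrees. Finally, for $\lambda>1$ one may ask whether the minimax error over $\mathrm{BiDFM}_k$ equals the error of approximate message passing.

## Appendix A. Proofs above the threshold

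### A.1. A common normalization

Appendices A and B use the notation of Section 3, so they prove Theorems 1, 2 and 4 together. The weights $w_v$ sum to 1 on each side. They satisfy $w_{\max}\le\kappa^2/n$, and $w_i\ge1/(\kappa^2n)$ for row nodes. Also $N^{-1/4}\le u_{\max}\le\kappa N^{-1/4}$.

Put $B(i,j)=(P(g_i,g_j)-p)/s$. Given $Z$, the entry $\bar A(e)$ has variance at most 1 and mean
$$
S(e)=\lambda u(e)B(e).
$$
Let $\bar P=s^{-1}\Pi_r^{1/2}(P-p\mathbf 1\mathbf 1')\Pi_c^{1/2}$, so that $\|\bar P\|=1$.

**Lemma 1.** Let $\Gamma$ be a path whose nodes are distinct, except that its two ends may coincide. Then $|\mathbb E[B^\Gamma\mid\text{labels of the ends}]|\le\kappa$. In particular, $|B(e)|\le\kappa$.

*Proof.* The conditional expectation is an entry of an alternating product of $\bar P$ and $\bar P'$, divided by the square roots of the probabilities of the two end labels. The product has norm at most 1. ∎

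### A.2. Proof of Theorem 1

Let $f=\Pi_r^{-1/2}x$, where $x$ is a leading unit left singular vector of $\bar P$. Then $|f(y)|\le\sqrt\kappa$ for all $y$, and Assumption 1 gives $\pi_r'f=0$. For every path $\Gamma$ in Step 3,
$$
\mathbb E[B^\Gamma f(g_1)f(g_i)]=x'(\bar P\bar P')^\ell x=1 .
$$
Also $\mathbb Ec_\Gamma=1$ and $\mathbb Ec_\Gamma^2\le2$.

*First moment.* We have $(u^\Gamma)^2=(w_1w_i)^{1/2}\prod_{v\text{ interior}}w_v$. Hence, for $i\ne1$ and large $n$,
$$
\mathbb E[T_if(g_1)f(g_i)]=\sum_\Gamma\prod_{v\text{ interior}}w_v\ge1-(2\ell+1)^2w_{\max}\ge\tfrac12 .
$$
Indeed, the sum is the probability that interior nodes drawn independently from $w$ produce no repeated node.

*Second moment.* Condition on the labels and colourings, and expand $T_i$ in the monomials $(\bar A-S)^H$ with $|H|\le2\ell$. These are orthogonal because $k\ge4\ell$. So the conditional second moment of $T_i$ is the same as for independent entries, and it is nondecreasing in their variances. For an upper bound we may therefore take independent entries whose second moments all equal $1+\lambda^2\kappa^2w_{\max}$. With $\zeta=\lambda_0^{-2}+\kappa^2w_{\max}<1$, this gives
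$$
\mathbb ET_i^2\le\frac2{w_1w_i}\sum_{\Gamma,\Gamma'}\zeta^{|\Gamma\cap\Gamma'|}\,(u^{\Gamma\cup\Gamma'})^2\,\big|\mathbb EB^{\Gamma\triangle\Gamma'}\big| .
$$

Cut both paths at their common nodes. Each splits into the common edges and the same number $r$ of other pieces, which we call excursions. The $2r$ excursions have disjoint interiors, so Lemma 1 gives $|\mathbb EB^{\Gamma\triangle\Gamma'}|\le\kappa^{2r}$. The union has $r-1$ more edges than nodes, and its nodes other than $1$ and $i$ have degree at least 2. Therefore
$$
(u^{\Gamma\cup\Gamma'})^2=\prod_vw_v^{\deg(v)/2}\le(w_1w_i)^{1/2}\,w_{\max}^r\prod_{v\ne1,i}w_v .
$$
For a fixed intersection pattern, the last product sums to at most 1 over the choices of nodes.

A pattern is determined by the length of each excursion of $\Gamma'$ and the positions of its ends on $\Gamma$. So there are at most $(2\ell+1)^{3r}$ patterns. If $r=0$, the paths coincide. If $r=1$, the pattern is determined by the lengths of the common initial and final segments. Hence
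$$
\mathbb ET_i^2\le2\kappa^2n\Big[\zeta^{2\ell}+\frac{\kappa^2w_{\max}}{(1-\zeta)^2}+\sum_{r\ge2}\big(\kappa^2(2\ell+1)^3w_{\max}\big)^r\Big].
$$
Since $\lambda_0^{4\ell}\ge n$ and $\ell=O(\log n)$, this is at most a constant $C\ge1$ for large $n$.

*Rounding.* Take $b=4\kappa C$. Since $|T_i-\bar T_i|\le T_i^2/b$, we get $\mathbb E[\bar T_if(g_1)f(g_i)]\ge1/4$ for $i\neq1$. Hence $\mathbb E[\hat Z_r(i,1)f(g_1)f(g_i)]\ge1/(8b)$. This also holds for $i=1$, where the left side is $1/2$. Because $\pi_r'f=0$,
$$
\Big|f(g_1)\,\frac1n\sum_i\hat Z_r(i,1)f(g_i)\Big|\le\kappa\,\mathrm{Ov}(\hat Z_r,Z_r).
$$
So $\mathbb E\,\mathrm{Ov}\ge1/(8b\kappa)$. ∎

## Appendix B. Proofs below the threshold

Put $\omega=e^{-1/k}$, so that $1-\omega\ge1/(2k)$. Let $\mathbb X$ be the set of matrices with entries in $\{-a,1/a\}$. For a matrix $Y$ with entries in $[-a,1/a]$, let $\mu_Y$ be the product law on $\mathbb X$ with mean $Y$. For a random $X\in\mathbb X$, the moments $\mathbb EX^H$ with $|H|\le k$ determine the law of any $k$ entries. The small parameter is
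$$
\eta=\max\big(w_{\max}^{1/3},\;u_{\max}/a\big).
$$

### B.1. A realization lemma

A graph is *leafless* if none of its nodes has degree 1. Let $C$ be nonempty, connected and leafless. Its *branch nodes* are its nodes of degree at least 3. If $C$ is a cycle, we designate one node as its branch node. Cutting at the branch nodes splits $C$ into paths, possibly closed, which we call *chains*. Let $m(C)$ be their number. We use two elementary facts.

(F1) If $C$ is not a cycle, then $m(C)\ge2$ and there are at most $2m(C)/3$ branch nodes. Hence $|C|-|V(C)|\ge m(C)/3$.

(F2) A leafless subgraph $H\subseteq C$ is a union of chains of $C$. The sum of $m(C')$ over the components $C'$ of $H$ is at most the number of chains of $C$ contained in $H$.

A function $\psi$ on graphs is *multiplicative* if $\psi(\emptyset)=1$ and $\psi(H)$ is the product of its values on the components of $H$. The following lemma is the core of the paper. It places no condition on the signs of $\psi$.

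**Lemma 2.** There is an absolute constant $c_1\in(0,1]$ with the following property. Let $\psi$ be real, multiplicative, and zero on every graph with a leaf. Suppose that $R\ge2$ and
$$
|\psi(C)|\le R^{m(C)}u^C
$$
for all connected leafless $C$ with $1\le|C|\le k$. If $kR\log N\le\eta^{-c_1}$, then there is a random $X\in\mathbb X$ with $\mathbb EX^H=\psi(H)$ for all $|H|\le k$.

The proof uses two further lemmas.

### B.2. The square root of a formal likelihood ratio

Let $\xi\sim\mu_0$. Its entries have mean 0 and variance 1, so the monomials $\xi^H$ are orthonormal. Also $|\mathbb E\xi(e)^\nu|\le a^{2-\nu}$ for $\nu\ge2$.

**Lemma 3.** Let $\varphi$ be real and multiplicative. Suppose that it vanishes on graphs with a leaf and on connected graphs with more than $k$ edges. Suppose also that $|\varphi(C)|\le R_1^{m(C)}u^C$ for nonempty connected leafless $C$, where $R_1\ge1$. Define formal power series in $t$ by
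$$
L(t)=\sum_H\varphi(H)\,\xi^H\,t^{|H|},\qquad L(t)^{1/2}=\sum_{l\ge0}h_l(\xi)\,t^l .
$$
If $D\ge1$ is an integer with $R_1^3D^9\eta\le1/8$, then $\mathbb Eh_l^2\le\exp(kR_1^2+1)$ for all $l\le D$.

The proof is a rigorous use of the replica method: each coefficient is a polynomial in the number of replicas. As in the high-temperature expansion of Aizenman et al. (1987), doubly covered cycles give the main term.

*Proof. Step 1: factorization.* For real $\alpha$ we have $L(t)^\alpha=\sum_j\binom\alpha j(L(t)-1)^j$. Thus $\mathbb E[L(t)^\alpha L(t')^\alpha]=\sum_UF_\alpha(U)$, where $U$ ranges over graphs and
$$
F_\alpha(U)=\sum_{j,j'\ge0}\binom\alpha j\binom\alpha{j'}\sum_{(H_q)}t^{\sum_{q\le j}|H_q|}\,(t')^{\sum_{q>j}|H_q|}\prod_q\varphi(H_q)\;\mathbb E\prod_q\xi^{H_q}. \tag{3}
$$
The inner sum is over lists of $j+j'$ nonempty graphs with union $U$.

If $\alpha$ is a positive integer, (3) equals the corresponding sum, without binomial coefficients, over lists of $\alpha+\alpha$ possibly empty graphs with union $U$. That sum factors over the components of $U$, because $\varphi$ is multiplicative and the entries of $\xi$ are independent. Each coefficient of $F_\alpha(U)$ is a polynomial in $\alpha$, so the factorization holds for every real $\alpha$.

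Take $\alpha=1/2$. For a series $F$, let $[F]$ be the sum of the absolute values of its coefficients of total degree at most $2D$. This quantity is submultiplicative. Since $\mathbb Eh_l^2$ is the coefficient of $(tt')^l$ in $\sum_UF_{1/2}(U)$,
$$
\mathbb Eh_l^2\le\prod_C\big(1+[F_{1/2}(C)]\big)\le\exp\Big(\sum_C[F_{1/2}(C)]\Big), \tag{4}
$$
where $C$ ranges over nonempty connected graphs.

*Step 2: one connected graph.* Consider a nonzero term of (3) with $U=C$ and total degree at most $2D$. Every $H_q$ is leafless, and hence so is $C$. Every edge $e$ of $C$ is covered $\nu_e\ge2$ times, so $|C|\le D$. Write $m=m(C)$.

By (F2), each $H_q$ is a union of chains of $C$. Call a pair consisting of an index $q$ and a chain contained in $H_q$ an *incidence*. There are $2m+x$ incidences for some $x\ge0$, and $\sum_e(\nu_e-2)\ge x$. Using (F2) and $|\binom{1/2}j|\le1$, the coefficient of this term has absolute value at most
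$$
R_1^{2m+x}\prod_{e\in C}u(e)^{\nu_e}a^{2-\nu_e}\le R_1^{2m+x}\,\eta^x\,(u^C)^2 .
$$

Each $H_q$ has at least four edges, so $j,j'\le D/2$. An incidence is specified by a chain, one of the two factors, and a position within that factor. This gives at most $D^2$ possibilities. The set of incidences determines the term, so at most $D^{2(2m+x)}$ terms have a given $x$. With $R_2=R_1D^2$, they contribute at most
$$
R_2^{2m}(R_2\eta)^x(u^C)^2. \tag{5}
$$

When $C$ is a cycle and $x=0$, we need a better bound. The list is then $(C,C)$, and $(j,j')$ is $(2,0)$, $(1,1)$ or $(0,2)$. The binomial factors have absolute values $1/8$, $1/4$ and $1/8$. These terms contribute at most $R_1^2(u^C)^2$, and they vanish if $|C|>k$.

*Step 3: summing over graphs.* For leafless $C$,
$$
(u^C)^2=\prod_{v\in V(C)}w_v^{\deg(v)/2}\le w_{\max}^{|C|-|V(C)|}\prod_{v\in V(C)}w_v .
$$
Call an isomorphism class that respects the two sides a *shape*. The last product sums to at most 1 over the graphs of one shape. By (F1), the sum of $(u^C)^2$ over one shape is therefore at most 1 for a cycle and at most $\eta^m$ otherwise.

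There are at most $k$ cycle shapes with at most $k$ edges, and at most $D$ with at most $D$ edges. Any other shape is specified by numbering its branch nodes, giving the two ends and the length of each chain, and giving the side of the first branch node. So at most $2D^{3m}$ shapes have $m$ chains and at most $D$ edges. By (5),
$$
\sum_C[F_{1/2}(C)]\le kR_1^2+DR_2^2\sum_{x\ge1}(R_2\eta)^x+2\sum_{m\ge2}(D^3R_2^2\eta)^m\sum_{x\ge0}(R_2\eta)^x .
$$
The hypothesis says that $D^3R_2^3\eta\le1/8$. Each of the last two terms is then at most $1/4$, and (4) completes the proof. ∎

### B.3. Exact correction of small errors

The next lemma is a variant of the correction argument of Alon et al. (2003).

**Lemma 4.** Let $Y$ be a random matrix with entries in $[-\omega a,\omega/a]$. For $1\le|H|\le k$, let $\Delta(H)$ be real numbers with $|\Delta(H)|\le(a/(4kN))^{2k}$. Then there is a random $X\in\mathbb X$ with $\mathbb EX^H=\mathbb EY^H+\Delta(H)$ for $1\le|H|\le k$.

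*Proof.* Condition on $Y$. Under $\mu_Y$, entry $e$ has variance $v(e)=(Y(e)+a)(1/a-Y(e))\ge(2k)^{-2}$. Define
$$
\beta(G)=\sum_{\emptyset\ne H\subseteq G}\Delta(H)(-Y)^{G\setminus H},\qquad f(X)=\sum_{1\le|G|\le k}\beta(G)\frac{(X-Y)^G}{v^G}.
$$
The second sum has at most $N^k$ terms. In each, $|\beta(G)|\le(2/a)^k\max|\Delta|$ and $|(X-Y)^G|\le(2/a)^k$. Hence $|f|\le(16k^2N/a^2)^k\max|\Delta|\le1$.

Since $f$ has mean zero under $\mu_Y$, the measure $(1+f)\mu_Y$ is a probability law. Under it, orthogonality gives $\mathbb E(X-Y)^G=\beta(G)$ for $1\le|G|\le k$. Expanding $X^H=(Y+(X-Y))^H$ gives $\mathbb EX^H=Y^H+\Delta(H)$. Now average over $Y$. ∎

### B.4. Proof of Lemma 2

The hypothesis implies $\eta<1$. Since $u_{\max}\ge N^{-1/4}$, it also implies $a\ge N^{-1/4}$ and $k\le N^{1/4}$.

Define a multiplicative function $\varphi$ as follows. For connected $C$, put $\varphi(C)=\omega^{-2|C|}\psi(C)$ if $|C|\le k$, and $\varphi(C)=0$ otherwise. It satisfies the conditions of Lemma 3 with $R_1=e^2R$.

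Put $Q=kR\log N\ge2$ and $D=\lceil C_0Q^2\rceil$. Then $D/k\ge C_0kR^2(\log N)^2$. So for a large enough absolute constant $C_0$, we have $D\ge k$ and
$$
\varepsilon:=D^2\exp\big(kR_1^2+1-D/k\big)\le\tfrac12\,a^k\Big(\frac a{4kN}\Big)^{2k}. \tag{6}
$$
Moreover, $8R_1^3D^9$ is at most an absolute power of $Q$. If $c_1$ is small enough, then $R_1^3D^9\eta\le1/8$, and Lemma 3 applies.

Set $h=\sum_{l\le D}\omega^lh_l$. The square of $\sum_lh_lt^l$ is $L(t)$, so
$$
h^2=\sum_{|H|\le D}\omega^{|H|}\varphi(H)\xi^H+\sum_{\substack{l,l'\le D\\ l+l'>D}}\omega^{l+l'}h_lh_{l'} .
$$
By Lemma 3 and the Cauchy–Schwarz inequality, the second sum has $L^1$ norm at most $\varepsilon$. For $|H|\le k$ we have $\omega^{2|H|}\varphi(H)=\psi(H)$. Orthonormality therefore gives
$$
\big|\mathbb E[h^2(\omega\xi)^H]-\psi(H)\big|\le\varepsilon a^{-k},\qquad|\mathbb Eh^2-1|\le\varepsilon .
$$

Let $X_0$ have density $h^2/\mathbb Eh^2$ with respect to $\mu_0$, and put $Y=\omega X_0$. Since $|Y^H|\le a^{-k}$, we get $|\mathbb EY^H-\psi(H)|\le2\varepsilon a^{-k}$ for $|H|\le k$. By (6), Lemma 4 applies with $\Delta(H)=\psi(H)-\mathbb EY^H$. It yields the required $X$. ∎

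### B.5. Proof of Theorem 2

*Step 1: the moments of one signal.* Let $\phi(H)=\mathbb ES^H$. It is multiplicative, because the labels are independent. It vanishes on graphs with a leaf, by Assumption 1 applied to the label of the leaf. For connected leafless $C$, condition on the labels of the branch nodes and apply Lemma 1 to each chain. This gives
$$
|\phi(C)|\le\kappa^{m(C)}\lambda^{|C|}u^C. \tag{7}
$$

*Step 2: a negative number of signals.* Define the convolution
$$
(\psi_1*\psi_2)(H)=\sum_{G\subseteq H}\psi_1(G)\,\psi_2(H\setminus G).
$$
Its unit $\iota$ is the indicator of the empty graph. The moment function of a sum of independent matrices is the convolution of their moment functions. Since $\phi-\iota$ is nilpotent, the powers
$$
\phi^{*\alpha}=\sum_j\binom\alpha j(\phi-\iota)^{*j}
$$
are defined for all real $\alpha$, and $\phi^{*\alpha}*\phi^{*(-\alpha)}=\iota$. They are multiplicative for positive integers $\alpha$. Their values are polynomials in $\alpha$, so they are multiplicative for all $\alpha$. Put
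$$
\psi(H)=\omega^{-|H|}\,\phi^{*(1-M)}(H).
$$

The value $(\phi-\iota)^{*j}(H)$ is a sum over ordered partitions of $H$ into $j$ nonempty leafless graphs. So $\psi$ vanishes on graphs with a leaf. Now let $C$ be connected and leafless, with $|C|\le k$ and $m$ chains. By (F2), we have $j\le m$, and there are at most $j^m$ such partitions. Also $|\binom{1-M}j|\le M^j$. By (7) and (F2),
$$
|\psi(C)|\le e\,m\,(Mm\kappa)^m\lambda^{|C|}u^C\le R^mu^C,\qquad R:=2ekM\kappa\max(1,\lambda)^k .
$$

Take $c=c_1/12$, and let $Q_0>6$ be the left side of (1). Then $\eta\le\kappa d^{-1/3}\le d^{-1/4}$, and
$$
kR\log N\le6Q_0^2\le d^{3c}\le\eta^{-c_1}.
$$
By Lemma 2, there is a random $X\in\mathbb X$ with $\mathbb E(\omega X)^H=\phi^{*(1-M)}(H)$ for $|H|\le k$.

*Step 3: the network.* Draw $Z^{(1)},\dots,Z^{(M)}$ independently of each other and of $X$. Let $S_1,\dots,S_M$ be the corresponding copies of $S$, and put
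$$
Y=\omega X+S_1+\dots+S_M .
$$
By (1), $|\sum_tS_t(e)|\le M\lambda\kappa\eta a\le a/(2k)$. Hence the entries of $Y$ lie in $[-a,1/a]$. Draw $\bar A\sim\mu_Y$, and obtain $A$ by undoing the normalization. The construction is symmetric in the labellings, which proves (a).

The matrix $Y-S_1$ is independent of $Z^{(1)}$. On graphs with at most $k$ edges, its moment function is $\phi^{*(1-M)}*\phi^{*(M-1)}=\iota$. Therefore
$$
\mathbb E[\bar A^H\mid Z^{(1)}]=\mathbb E[Y^H\mid Z^{(1)}]=S_1^H\qquad\text{for }|H|\le k .
$$
So given $Z^{(1)}$, any $k$ entries of $\bar A$ have the same law as under $\mu_{S_1}$. This proves (b). When $a=1$, their variances are $1-S_1(e)^2\le1$, so the law belongs to the model class.

*Step 4: the overlap.* Let $\mathbf Z$ be the $n\times MK_r$ matrix with blocks $Z_r^{(t)}-\mathbf 1\pi_r'$. Its rows are independent and centred, with squared norm at most $2M$. Their common covariance matrix $\Sigma$ is block diagonal and has $\|\Sigma\|\le1$. Hence
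$$
\mathbb E\|\mathbf Z\|^2\le n+\mathbb E\|\mathbf Z'\mathbf Z-n\Sigma\|_F\le n+2M\sqrt n .
$$
Every membership matrix $\hat Z_r$ has $\|\hat Z_r\|_F^2=n$, so
$$
\sum_t\mathrm{Ov}(\hat Z_r,Z_r^{(t)})^2\le\frac{K_r^2}{n^2}\|\hat Z_r'\mathbf Z\|_F^2\le\frac{K_r^2}n\|\mathbf Z\|^2 .
$$
For an estimator $\hat Z_r(A)$, the $M$ terms have the same expectation by (a). Since $M\le\sqrt n$,
$$
\mathbb E\,\mathrm{Ov}(\hat Z_r,Z_r^{(1)})^2\le K_r^2\Big(\frac1M+\frac2{\sqrt n}\Big)\le\frac{3K_r^2}M .
$$
The same argument applies to the columns. This proves (c). ∎

## Appendix C. Proof of Theorem 5

(i) Use Example 2. We have $\kappa=K$ and $\rho/K\le n^{-1/2}$. So for large $n$, $d\ge n/2$ and $\max(1,\lambda)^k\le(1-1/n)^{-k/2}\le2$. Condition (1) then holds with $M=\lfloor n^{3c/10}\rfloor$, and $K/\sqrt M\to0$.

For the other two parts, put $W=A-\Omega$ and condition on $Z$. We may assume that all communities have sizes in $[n/(2K),2n/K]$, since this has probability $1-o(1)$. Below, $C$ denotes an absolute constant.

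(ii) Let $q=\lfloor(\log n)/2\rfloor$. Then $\mathbb E\,\mathrm{tr}\,(WW')^q$ is the same as for independent entries. For independent, centred entries bounded by 2, the norm exceeds $C(\sqrt n+t)$ with probability at most $2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Thus $\mathbb E\|W\|^{2q}\le n(C\sqrt n)^{2q}$. By Markov's inequality, $\|W\|=O(\sqrt n)$ with probability $1-o(1)$.

Put $\tau=K^2/(\rho^2n)$. Let $U_r$ and $\hat U_r$ contain the leading $K$ left singular vectors of $\Omega$ and $A$. Lemma 5 of Qing and Wang (2021), a deterministic perturbation bound, gives an orthogonal matrix $\hat O$ with
$$
\|\hat U_r\hat O-U_r\|_F^2=O\Big(\frac{K\|W\|^2}{(\rho n/K)^2}\Big)=O(K\tau).
$$
By optimality of $K$-means, the matrix of fitted centres satisfies the same bound.

Distinct rows of $U_r$ are at distance at least $\sqrt{K/n}$. Call a node good if its rotated centre is at distance less than $\frac12\sqrt{K/n}$ from its row of $U_r$. All but $O(n\tau)$ nodes are good, and good nodes from different communities lie in different clusters. At most $O(K\tau)$ communities have no good node. There are only $K$ clusters, so at most $O(K\tau)$ communities have good nodes in more than one cluster. These communities contain $O(n\tau)$ nodes, and all other good nodes are correctly classified.

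(iii) Let $q=\lfloor2n\log K\rfloor$. For a fixed matrix $V$ with $\|V\|_F=1$, the moment $\mathbb E\langle W,V\rangle^{2q}$ is the same as for independent entries. By Hoeffding's inequality it is at most $(Cq)^q$. There are at most $K^{2n}\le e^{q+1}$ labellings. By Markov's inequality and a union bound, with probability $1-o(1)$ every candidate mean $\hat\Omega$ satisfies
$$
\langle W,\hat\Omega-\Omega\rangle\le C\sqrt q\,\|\hat\Omega-\Omega\|_F .
$$
The least squares estimator has $\|\hat\Omega-\Omega\|_F^2\le2\langle W,\hat\Omega-\Omega\rangle$. So $\hat Z_r\hat Z_c'$ and $Z_rZ_c'$ differ in $O(n\log K/\rho^2)$ entries.

Call a row good if it has fewer than $n/(4K)$ such differences. All but $O(K\log K/\rho^2)$ rows are good. If two good rows have the same estimated label, their true supports differ in fewer than $n/(2K)$ places, so their true labels agree. If they have the same true label, their estimated supports intersect, so their estimated labels agree. Hence all good rows are correctly classified after one relabelling. ∎
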